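# A Short Proof of the Equivalence Theorem for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geiger and Kanzow showed that, for a continuously differentiable monotone mapping, the stationary points of the squared Fischer–Burmeister merit function are exactly its global minima. A short, self-contained proof is given, in which only differentiability and monotonicity of the mapping are assumed. The test vector of the original proof is retained, but the sign and case analysis is replaced by a single algebraic identity. Under the same assumptions, this identity also yields an explicit bound for the merit function in terms of its gradient.

**Key words.** nonlinear complementarity problems, Fischer–Burmeister function, monotone mappings, stationary points, gradient inequality.

**AMS (MOS) subject classification.** 90C33, 90C30.

**Abbreviated title.** A Short Proof of the Equivalence Theorem.

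## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0. \tag{1}$$

Squaring the function introduced by Fischer [3] leads to the merit function

$$\Psi(x):=\sum_{i=1}^n\varphi(x_i,F_i(x)),\qquad \varphi(a,b):=\tfrac12\left(\sqrt{a^2+b^2}-a-b\right)^2, \tag{2}$$

whose zeros are the solutions of (1). A descent method can only be expected to find a stationary point of $\Psi$, so one wants to know when such a point is a zero.

Kanzow [5] showed that this is so if $F$ is continuously differentiable with positive definite Jacobians. Yamashita and Fukushima [9] obtained the corresponding result for the merit function of Mangasarian and Solodov [7]. The equivalence theorem of Geiger and Kanzow [4, Theorem 2.5] covers all continuously differentiable mappings which are *monotone*, i.e., which satisfy

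$$(x-y)^T(F(x)-F(y))\ge0\quad\text{for all }x,y\in\mathbb R^n.$$

Facchinei and Soares [1] extended it to $P_0$-functions. The proofs in [4] and [1] are the simplest known to us. Both examine the signs of the partial derivatives $\varphi_a,\varphi_b$ and determine where they vanish.

In this note, we replace that examination by the identity

$$(a^2+b^2)\,\varphi_a\,\varphi_b=2\varphi^2 .$$

It follows in one line from a classical formula for right triangles, which appears in Chapter 9 of the *Nine Chapters on the Mathematical Art*, see [8]. The idea of testing the gradient with the vector of the derivatives $\varphi_b$ is taken from [4].

Section 2 contains the complete proof of the equivalence theorem for differentiable monotone mappings. It relies on elementary calculus only. A gradient inequality for the same mappings is derived in Section 3. Section 4 compares the proof with the earlier ones, and Section 5 gives some final remarks.

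## 2 Proof of the Equivalence Theorem

We write $r:=\sqrt{a^2+b^2}$ and read the quotient $\varphi/r$ as $0$ at the origin.

**2.1 Lemma.** *The function $\varphi$ is differentiable on $\mathbb R^2$, and*

$$\varphi_a\,\varphi_b=2\,(\varphi/r)^2. \tag{3}$$

**Proof.** We have

$$\varphi=\tfrac12(r-a-b)^2=(r-a)(r-b), \tag{4}$$

because both expressions expand to $r^2-(a+b)r+ab$. In particular $\varphi=O(r^2)$, so $\varphi$ is differentiable at the origin with gradient zero, and (3) holds there. At all other points $\varphi$ is smooth, with

$$\varphi_a=-\frac{(r-a-b)(r-a)}{r},\qquad \varphi_b=-\frac{(r-a-b)(r-b)}{r}. \tag{5}$$

By (4), the product of these two expressions is $2\varphi\cdot\varphi/r^2$. $\square$

The following result contains Theorem 2.5 of [4]. Problem (1) is not assumed to be solvable.

**2.2 Theorem.** *Let $F$ be differentiable and monotone. Then $\Psi$ is differentiable, and $x\in\mathbb R^n$ is a stationary point of $\Psi$ if and only if it is a global minimum of $\Psi$. In this case $\Psi(x)=0$.*

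**Proof.** Let $u,v,q\in\mathbb R^n$ have as their $i$th components the values of $\varphi_a$, $\varphi_b$, $\varphi/r$ at $(x_i,F_i(x))$. By the chain rule, $\Psi$ is differentiable and $\nabla\Psi(x)=u+F'(x)^Tv$. Now $u^Tv=2\|q\|^2$ by (3), so that

$$v^T\nabla\Psi(x)=2\|q\|^2+\lim_{t\to0}\frac{(tv)^T\big(F(x+tv)-F(x)\big)}{t^2}\ \ge\ 2\|q\|^2 \tag{6}$$

by monotonicity; the limit is just $v^TF'(x)v$. At a stationary point we thus have $q=0$, i.e., $\Psi(x)=0$, and $x$ is a global minimum since $\Psi\ge0$. Conversely, a global minimum of a differentiable function is stationary. $\square$

This completes the proof of the equivalence theorem. Formula (4) also provides the link with problem (1).

**2.3 Corollary.** *If $F$ is differentiable and monotone, then the stationary points of $\Psi$ are exactly the solutions of* (1).

**Proof.** By Theorem 2.2 and $\Psi\ge0$, the stationary points of $\Psi$ are its zeros. By (4), $\varphi(a,b)=0$ means that $r=a$ or $r=b$, which is equivalent to $a\ge0$, $b\ge0$, $ab=0$. $\square$

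## 3 A Gradient Inequality

Inequality (6) holds at every point, so it gives a quantitative form of Theorem 2.2 with little further work. We keep the notation $u,v,q$ and use the Euclidean norm.

**3.1 Theorem.** *Let $F$ be differentiable and monotone. Then, for all $x\in\mathbb R^n$,*

$$\Psi(x)^{3/2}\le\sqrt2\,\big(\|x\|^2+\|F(x)\|^2\big)\,\|\nabla\Psi(x)\|. \tag{7}$$

**Proof.** Put $r_i:=\sqrt{x_i^2+F_i(x)^2}$ and $R^2:=\sum_i r_i^2=\|x\|^2+\|F(x)\|^2$. Since $\Psi(x)=\sum_i r_iq_i$, the Cauchy–Schwarz inequality and (6) give

$$2\Psi(x)^2\le 2R^2\|q\|^2\le R^2\,v^T\nabla\Psi(x)\le R^2\,\|v\|\,\|\nabla\Psi(x)\|.$$

From (5) and $0\le r-b\le 2r$ we get $\varphi_b^2\le8\varphi$, hence $\|v\|\le\sqrt{8\Psi(x)}$. Inserting this bound proves (7). $\square$

The exponent $3/2$ cannot be lowered if the constant is to be independent of $F$.

**3.2 Example.** Take $n=1$, $F\equiv\varepsilon>0$ and $x=1$. As $\varepsilon\to0$, we have $\|x\|^2+\|F(x)\|^2\to1$ and $\Psi(1)\sim\varepsilon^2/2$, while (5) gives $\Psi'(1)\sim\varepsilon^3/2$.

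## 4 The Approaches of Geiger and Kanzow and of Facchinei and Soares

The proof in [4] uses two properties of $\varphi$, which are stated without proof in Lemma 2.1 (iv), (v) of that paper:

(A) $\varphi_a\varphi_b\ge0$;

(B) $\varphi_a\varphi_b=0$ implies $\varphi=0$.

To verify (A), one compares the signs of the two derivatives. To verify (B), one asks which of the factors $r-a-b$, $r-a$, $r-b$ vanishes, locates the corresponding points in the plane, and evaluates $\varphi$ there. The theorem is then reached in two stages: (A) shows that each product $u_iv_i$ vanishes at a stationary point, and (B) is applied to each index. The argument in [1] needs the same information, in the form that $u_i$ and $v_i$ are nonzero and of equal sign whenever $\varphi(x_i,F_i(x))\ne0$.

In Section 2, these verifications are replaced by one multiplication, and the two stages by the single inequality (6). The proof of Theorem 2.2 never inspects the sign of a derivative and does not use the description of the zeros of $\varphi$. Only the origin is treated separately, because the square root is not differentiable there.

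The earlier proofs are already short, and our simplification concerns their scalar part. The test vector is unchanged, and the next remark shows that there is no alternative to it among vectors determined by $x$ and $F(x)$.

**4.1 Remark.** Fix $x$ and $F(x)$ with $v\neq0$, and let $d\in\mathbb R^n$ not be a multiple of $v$. For $t\in\mathbb R$, the mapping

$$G(y):=F(x)+t\,(vd^T-dv^T)(y-x)$$

is monotone, since its matrix is skew-symmetric, and it has the same vectors $u,v$ at $x$ as $F$. Its merit function $\Psi_G$ satisfies

$$d^T\nabla\Psi_G(x)=d^Tu+t\,\big(\|v\|^2\|d\|^2-(v^Td)^2\big),$$

which vanishes for a suitable $t$. Hence $d$ cannot certify, for all monotone mappings with this value at $x$, that $x$ is not stationary.

Identity (3) can also replace the sign analysis in the more general result of [1].

**4.2 Remark.** Let $F$ be differentiable, let $x$ be a stationary point of $\Psi$, and suppose that $F'(x)$ is a $P_0$-matrix, i.e., all its principal minors are nonnegative. Then $F'(x)^T$ is a $P_0$-matrix, too. By a theorem of Fiedler and Pták [2], for every $P_0$-matrix $M$ and every $z\ne0$ there is an index $i$ with $z_i\ne0$ and $z_i(Mz)_i\ge0$. If $v\neq0$, we therefore find an index with $v_i\ne0$ and

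$$2q_i^2=u_iv_i=-v_i\,(F'(x)^Tv)_i\le0 .$$

Then $(x_i,F_i(x))$ is a zero of $\varphi$, hence a minimum of $\varphi$, and so $v_i=0$. This contradiction shows that $v=0$. Now (3) gives $q=0$, i.e., $\Psi(x)=0$.

## 5 Final Remarks

For differentiable monotone mappings, the equivalence theorem has been reduced to the factorization (4) and the chain rule. The theorem and the test vector are due to Geiger and Kanzow, and (4) is classical. Our contribution is identity (3) and its use in (6) and (7). We have not found (3) in the literature on complementarity problems, although a formula this elementary may have been noticed before.

The same proof applies to the family of Kanzow and Kleinmichel [6], in which $r$ is replaced by $\sqrt{(a-b)^2+\lambda ab}$ with $0<\lambda<4$. With $\kappa:=\lambda/2-1$ and $\varphi:=\frac12(r-a-b)^2$, the counterpart of (4) is

$$(r-a-\kappa b)(r-b-\kappa a)=\tfrac{\lambda}{2}\,\varphi .$$

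This gives $\varphi_a\varphi_b=\lambda(\varphi/r)^2$, so (6) holds with $\lambda$ in place of the factor $2$.
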